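# A short proof of the $O(n\log n)$ bound for maximum $st$-flow in a directed planar graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** Borradaile and Klein showed that a maximum $st$-flow in a directed planar graph can be found in $O(n\log n)$ time by a dual shortest-path computation followed by leftmost augmentations. We give a short proof, valid for arbitrary nonnegative real capacities, that $m$ arcs require at most $2m$ augmentations. The proof stays in the given embedding, and its main step is to cut one disk along one chord. It needs no covering space, no parametric shortest paths, and no genericity assumption on the input.

## 1 Introduction

Planar maximum flow is as old as maximum flow itself. Ford and Fulkerson [7] treated the case in which $s$ and $t$ share a face by always augmenting along the uppermost path. Itai and Shiloach [11] implemented that rule in $O(n\log n)$ time, and Hassin [9] obtained the flow from distances in the dual graph.

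For arbitrary $s$ and $t$ in a directed planar graph, Weihe [16] gave an $O(n\log n)$ algorithm that presupposes the removal of certain useless arcs. Borradaile and Klein [2] reached the same bound unconditionally. Their *leftmost-path algorithm* starts from the circulation defined by dual distances from a face incident to $t$ [12], and then always saturates the leftmost residual $s$-to-$t$ path. Dynamic trees make each step cheap. The difficulty is to show that the number of steps is linear.

### 1.1 Earlier analyses

Borradaile and Klein bound the number of steps by $3m$. They show that an arc used forwards and then backwards is never used forwards again. To do so, they maintain an obstructing cycle through all later augmentations, which takes a long case analysis.

The simplest earlier proof we know is Erickson's [4, 5]. It shows that each dart enters the algorithm's dual spanning tree at most once, in the following stages.

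1. The algorithm is recast as a parametric shortest-path computation in the dual.
2. A pivot raises by one the crossing number of each tree path that it changes.
3. Tree paths are identified as shortest paths in their homotopy classes, in the annulus obtained by deleting $s$ and $t$.
4. These paths are lifted to the universal cover, an infinite plane graph, where they become shortest paths from successive copies of the root.
5. The noncrossing argument for multiple-source shortest paths is applied in the cover.

That proof assumes generic capacities. Erickson, Fox, and Lkhamsuren [6] later gave a deterministic perturbation that makes shortest paths unique.

### 1.2 The new proof

We prove the full result, counting an addition, subtraction, or comparison of capacities as one step.

**Theorem 1.1.** *Let $G$ be a connected plane directed graph with $n$ nodes, $m$ arcs, nonnegative real capacities, and distinct nodes $s,t$. The leftmost-path algorithm finds a maximum $st$-flow after at most $2m$ augmentations. It has a deterministic implementation that runs in $O(m\log m)$ time.*

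Without loops and repeated arcs we have $m\le 6n$, so the time is $O(n\log n)$. Other components can be discarded, and an embedding can be found in linear time [10].

We keep stage 2 of Erickson's proof and replace the other four stages by the following argument. Call a region bounded by two saturated dual paths a *lens*.

> By flow conservation, once ties are broken, every lens contains $s$ or $t$. Each pivot produces a lens that contains $t$ but not $s$. A second pivot on the same dart would cut from one of the two lenses a smaller lens containing neither.

The algorithm is that of [2]. The statement that a dart enters at most once is from [4], as are Lemma 4.4 and the use of a single dynamic tree. Our tie-breaking weights are a modular form of those in [6], which build on Park and Phillips [14] and are related to Cunningham's pivot rule [3]. Klein's recent analysis of multiple-source shortest paths [13] also follows a path backwards until it meets a fundamental cycle, for a different algorithm and with a different invariant. Our contribution is the lens argument, in particular Lemma 4.5.

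Section 2 presents the algorithm and proves it correct. Section 3 derives Theorem 1.1 from the pivot bound, which Section 4 proves. Section 5 collects the notation and the textbook facts (P1)–(P3) about plane graphs that we use.

## 2 Algorithm

Each arc is an edge with two opposite *darts*. The forward dart has the arc's capacity, and the backward dart has capacity zero. A dart $x$ is also a dart of the dual $G^*$, where it runs from the face $\mathrm{left}(x)$ to the face $\mathrm{right}(x)$.

**Breaking ties.** Fix any spanning tree of $G$. If the edge of $x$ is in that tree, let $z(x)$ be the number of nodes on the tail's side of that edge in the tree. Otherwise let $z(x)=0$. The branches of the tree at a node $v$ partition the other nodes, so

$$z(\mathrm{rev}(x))\equiv -z(x)\pmod n,\qquad \sum_{\mathrm{head}(x)=v}z(x)=n-1. \tag{1}$$

We compute with the capacities $\hat c(x)=c(x)+\varepsilon z(x)\ge0$. Here $a+\varepsilon b$ stands for the pair $(a,b)$, pairs are compared lexicographically, and $a$ is the *real part*. Feasibility and saturation refer to $\hat c$ unless we say otherwise.

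The algorithm maintains a flow $f$, a spanning tree $F$ of $G^*$ with root $o$, and a spanning tree $T$ of $G$. We write $F[p]$ for the path in $F$ from $o$ to $p$.

**MaxFlow$(G,c,s,t)$:**

1. Choose a face $o$ incident to $t$. In $G^*$ with lengths $\hat c$, compute the distances $\phi$ from $o$ and a shortest-path tree $F$.
2. Set $f(x)=\phi(\mathrm{right}(x))-\phi(\mathrm{left}(x))$ for each dart $x$. Let $T$ consist of the edges not in $F$.
3. Let $P$ be the $s$-to-$t$ path in $T$. Let $d$ be any dart of $P$ with least residual capacity $\Delta$. Push $\Delta$ units along $P$.
4. Let $p=\mathrm{left}(d)$ and $q=\mathrm{right}(d)$. If $q$ lies on $F[p]$, return the real part of $f$.
5. Let $e$ be the dart of $F$ that enters $q$. Replace $e$ by $d$ in $F$, and replace the edge of $d$ by the edge of $e$ in $T$. Go to Step 3.

An *iteration* is a pass through Steps 3–5. An execution of Step 5 is a *pivot*, and it *inserts* $d$.

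**Invariant 2.1.** *The flow $f$ is feasible. $F$ is a spanning tree of $G^*$ directed away from $o$, and all its darts are saturated. The remaining edges form the spanning tree $T$ of $G$.*

*Proof.* The initial $f$ is a circulation, because differences of $\phi$ telescope around each node. The triangle inequality gives $f\le\hat c$, with equality on $F$. Step 3 preserves feasibility, saturates $d$, and changes no edge of $F$. In Step 5, $p$ is not a descendant of $q$, so making $p$ the parent of $q$ leaves a tree directed away from $o$. The statement about $T$ follows from (P1). □

**Corollary 2.2.** *The returned flow is a maximum flow for $c$.*

*Proof.* At termination, $d$ and the $q$-to-$p$ path of $F$ form a directed cycle of saturated darts in $G^*$. By (P1), its edges form the cut between the two components of $T-d$. Since the cycle is directed, all its darts cross the cut in the same direction as $d$, from the side of $s$ to the side of $t$. The real part of $f$ is feasible for $c$ and saturates this cut. □

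**Corollary 2.3.** *An iteration either leaves the real part of $f$ unchanged or saturates its leftmost residual $s$-to-$t$ path, with respect to $c$.*

*Proof.* Take real parts throughout. If $\Delta>0$, then $P$ is residual and becomes saturated. Let $R$ be any residual $s$-to-$t$ path before the push, and let $\psi$ be the potential of the circulation $\eta=\delta(P)-\delta(R)$. The path $P$ uses no edge of $F$. The path $R$ uses no dart of $F$, since those darts are saturated. Hence $\eta\ge0$ on the darts of $F$. So $\psi$ does not decrease along any path $F[r]$, and $\psi\ge0$. This says that $P$ is left of $R$. □

The real part of $\phi$ is the dual distance under $c$. The real parts therefore trace exactly the leftmost-path algorithm, including its preprocessing.

## 3 Analysis

The following theorem is proved in Section 4.

**Theorem 3.1.** *No dart is inserted by two pivots.*

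*Proof of Theorem 1.1.* There are $2m$ darts, and those that enter $o$ in $G^*$ are never inserted. So there are fewer than $2m$ pivots and at most $2m$ iterations. By Corollaries 2.2 and 2.3, only the running time remains.

The weights $z$ take linear time, and Dijkstra's algorithm takes $O(m\log m)$ time. Store $F$ as an array of parent darts. The flow on these darts is known, because they are saturated.

Store $T$, with the residual capacities of both darts of each edge, in a dynamic tree [15, 8, 1]. This standard structure maintains a forest with a value on each dart. In $O(\log n)$ amortized time it can link or cut an edge, test connectivity, read a value, find a dart of least value on a directed path, or add a constant along such a path.

Step 3 takes one minimum query and two path updates. For Step 4, observe that $q$ lies on $F[p]$ exactly when $q=o$ or the parent dart $e$ of $q$ is not on the fundamental cycle of $d$ with respect to $F$. By (P1), the latter means that the ends of $e$ are connected in $T-d$. So one cut and one connectivity test suffice. Step 5 links the edge of $e$, with residual capacity $0$ on $e$ and $\hat c(e)+\hat c(\mathrm{rev}(e))$ on its reverse. Each iteration thus takes $O(\log n)$ amortized time.

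The coefficients of $\varepsilon$ remain small. After Step 3, each edge outside $T-d$ has a saturated dart, and conservation determines the flow on $T-d$ from those darts. Hence the coefficients are integers of magnitude $O(mn)$. □

## 4 Lenses

A *region* is a face of a connected subgraph $H$ of $G^*$. We traverse its boundary walk $W$ with the region on the left. Let $U$ be the set of nodes of $G$ in the region. For every antisymmetric function $h$ on darts,

$$h(W)=\sum_{v\in U}\ \sum_{\mathrm{head}(x)=v}h(x). \tag{2}$$

Indeed, the darts on the right side that belong to $H$ are exactly the darts of $W$, by (P2). Every other dart on the right side has both ends in $U$ and cancels against its reverse.

**Definition 4.1.** A path in $G^*$ is *tight* if some feasible flow saturates all its darts. A *lens* is a region whose boundary walk is $M\circ\mathrm{rev}(N)$ for tight paths $M$ and $N$.

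The two paths may share darts, and they may be saturated by different flows.

**Lemma 4.2.** *Every lens contains $s$ or $t$.*

*Proof.* Suppose that its node set $U$ contains neither. By (2), every flow $f$ satisfies $f(M)=f(N)$. Taking a feasible $f$ that saturates $M$ gives

$$\hat c(M)=f(M)=f(N)\le\hat c(N). \tag{3}$$

By symmetry $\hat c(M)=\hat c(N)$, and so $z(M)=z(N)$. But (1) and (2), read modulo $n$, give $z(M)-z(N)\equiv-|U|$. This is impossible because $0<|U|<n$. □

For a pivot, with $F$ taken just before Step 5, call $M=F[p]\circ d$ the *new path* and $N=F[q]$ the *old path*. Both are simple paths from $o$ to $q$, and the current flow saturates both.

**Lemma 4.3.** *The new and old paths of a pivot bound a lens, with boundary walk $M\circ\mathrm{rev}(N)$, that contains $t$ but not $s$.*

*Proof.* The paths share a prefix, possibly trivial, and their remaining parts form the fundamental cycle $C$ of $d$. By (P1), one side of $C$ contains $s$ and $\mathrm{tail}(d)$, and the other contains $t$ and $\mathrm{head}(d)$. The common prefix lies on the side of $t$, because it starts at a face incident to $t$ and meets $C$ only at its end.

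Removing the prefix from that side leaves a region of $M\cup N$. Its boundary walk goes out along the prefix, around $C$, and back. The walk uses $d$, since the region contains $\mathrm{head}(d)$. It is therefore $M\circ\mathrm{rev}(N)$. □

**Lemma 4.4.** *Distinct pivots have distinct new paths.*

*Proof.* Fix any $st$-flow $g$ of value $1$, feasible or not. By (2) and Lemma 4.3, each pivot has $g(M)=g(N)+1$. A pivot changes a path $F[r]$ only by replacing a prefix $N$ with $M$. So $g(F[r])$ increases whenever $F[r]$ changes, and $F[r]$ never returns to an earlier value. □

**Lemma 4.5.** *Two pivots that insert the same dart have the same new path.*

*Proof.* Suppose that their new paths $M$ and $M'$ differ. Both are simple, start at $o$, and end with the same dart into $q$. Let $y$ be the first node of their longest common suffix, so that $y\ne o,q$. The paths enter $y$ by different darts and leave it by the same dart. Hence one of them arrives on the left side of the other. Name them so that $M'$ arrives on the left of $M$. It does not matter which pivot came first.

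Let $N$ be the old path of the pivot that produced $M$, and let $X$ be the lens of Lemma 4.3. Since $X$ lies on the left of $M$, the path $M'$ reaches $y$ from inside $X$. Let $u$ be the last node of $M'$ before $y$ that lies on $M\cup N$. It exists because $M'$ starts at $o$. Then $M'[u,y]$ is a chord of $X$ and splits it into two regions. Let $Z$ be the one that does not contain $t$. As $Z\subset X$, it does not contain $s$ either. We show that $Z$ is a lens, contradicting Lemma 4.2. (See Figure 1.)

Regard $M\circ\mathrm{rev}(N)$ as a walk that begins and ends at $o$. The boundary of $Z$ consists of the chord and a contiguous part of this walk, lying between the occurrence of $y$ in $M$ and an occurrence of $u$. If $u=o$, both regions have this form. If $u\ne o$, one region has this form and the other inherits the only corner of $X$ at $o$. The latter contains $t$, because $t$ is incident to $o$, and so it is not $Z$.

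- If the occurrence of $u$ is in $M$, then it precedes $y$, since $M'$ is simple and contains $M[y,q]$. The boundary walk of $Z$ is $M[u,y]\circ\mathrm{rev}(M'[u,y])$.
- If it is in $\mathrm{rev}(N)$, the boundary walk of $Z$ is $M'[u,y]\circ M[y,q]\circ\mathrm{rev}(N[u,q])$, which equals $M'[u,q]\circ\mathrm{rev}(N[u,q])$.

Subpaths of tight paths are tight, so $Z$ is a lens in both cases. □

Lemmas 4.4 and 4.5 together give Theorem 3.1. This completes the proof of Theorem 1.1.

### 4.1 The original pivot rule

This subsection is not needed for Theorem 1.1. The implementation in [2] does not perturb the capacities. It starts with a tree $T$ that is residual towards $t$, and it breaks ties by position on $P$. Its dual tree is our $F$ with the darts reversed. The same proof covers that rule and lowers its bound from $3m$ to $2m$. The extra invariant below is a form of Cunningham's strong feasibility [3].

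**Proposition 4.6.** *Run Steps 3–5 with $\hat c=c$, from a state that satisfies Invariant 2.1 and in which every node has a residual path to $t$ in $T$. Always take $d$ to be the last dart of $P$ with least residual capacity. Then no dart is inserted twice, and there are at most $2m$ iterations.*

*Proof.* We claim that after each Step 3, every node has a residual path in $T-d$ to $s$ or $t$. Inductively, such paths exist in $T$ before the step. A push of zero preserves them. After a positive push, each node can still reach $P$ and can then follow $\mathrm{rev}(P)$ to $s$. None of these paths uses the saturated dart $d$. A path that uses $\mathrm{rev}(d)$ can instead follow $P$ from $\mathrm{head}(d)$ to $t$, by the choice of $d$. This proves the claim.

The perturbation was used only in Lemma 4.2. We applied that lemma only to lenses whose sides $M,N$ are subpaths of old or new paths of pivots. Suppose that the node set $U$ of such a lens contains neither $s$ nor $t$. Take $f$, $T$ and $d$ just before the pivot from which $M$ comes. Equality holds in (3), so $f$ saturates $N$ too.

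By (P2), a dart leaving $U$ is either a dart of $N$ or the reverse of a dart of $M$. In the first case it is saturated, and in the second its edge is not in $T-d$. So no residual path in $T-d$ leaves $U$, contrary to the claim. □

## 5 Notation and terminology

### 5.1 Graphs

The reverse of a dart or walk is denoted by $\mathrm{rev}(\cdot)$, and concatenation by $\circ$. The functions $\mathrm{head}$ and $\mathrm{tail}$ always refer to $G$. A *path* is a walk of darts that repeats no node, and $M[u,v]$ is the subpath of $M$ from $u$ to $v$. The forest $T-d$ is $T$ without the edge of $d$.

For a function $h$ on darts and a walk $W$, we write $h(W)$ for the sum of $h$ over the darts of $W$. The function is *antisymmetric* if $h(\mathrm{rev}(x))=-h(x)$ for all $x$.

### 5.2 Planar graphs

We draw $G$ and $G^*$ together on the oriented sphere. A dual dart crosses its primal dart from left to right, so the primal head lies on the left of the dual dart. We use three standard facts.

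**(P1)** A set of edges is a spanning tree $F$ of $G^*$ if and only if its complement is a spanning tree $T$ of $G$. For an edge $d$ of $T$, the *fundamental cycle* of $d$ is the unique cycle in $F+d$. It consists of the edges joining the two components of $T-d$, and those components lie on its two sides.

**(P2)** Each face of a connected subgraph $H$ of $G^*$ is an open disk containing at least one node of $G$. Its boundary walk, taken with the face on the left, uses once each the darts of $H$ whose heads lie in the face. (Both darts of an edge of $H$ count as darts of $H$.) A *chord* is a path through the face between two distinct boundary nodes. It splits the face in two, and each part is bounded by the chord and one of the two pieces into which the chord's ends cut the boundary walk.

**(P3)** Every circulation $\eta$ has a unique *potential* $\psi$ on the faces of $G$, with $\psi(o)=0$ and $\eta(x)=\psi(\mathrm{right}(x))-\psi(\mathrm{left}(x))$.

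### 5.3 Flow

A *flow* is an antisymmetric function $f$ whose inflow $\sum_{\mathrm{head}(x)=v}f(x)$ vanishes at every node $v\ne s,t$. Its *value* is the inflow at $t$, and a *circulation* is a flow of value zero.

A flow is *feasible* for capacities $c$ if $f\le c$ on all darts. The *residual capacity* of $x$ is $c(x)-f(x)$. The dart is *saturated* if this is zero and *residual* if it is positive. A path is residual if all its darts are. A feasible flow that saturates every dart leaving a node set containing $s$ but not $t$ is maximum.

For an $s$-to-$t$ path $P$, let $\delta(P)$ be the flow equal to $1$ on $P$, to $-1$ on $\mathrm{rev}(P)$, and to $0$ elsewhere. *Pushing* $\Delta$ along $P$ adds $\Delta\,\delta(P)$ to the flow.

The path $P$ is *left of* $R$ if $\delta(P)-\delta(R)$ has nonnegative potential. This is the definition of [2] with $o$ as the infinite face; potentials there have the opposite sign. The *leftmost* residual path is the residual path that is left of all the others. It is unique, since two paths that are each left of the other have the same $\delta$.

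## Appendix: Figure

```
   (a)      o                  (b)      o
          /   \                       /   \
         /  t  \                     /  t  \
        u---.   |                   |       |
     M  | Z |   |  N             M  y<------u  N
        y<--'   |                   |   Z   |
         \     /                     \     /
        d \   /                     d \   /
            q                           q
```

Figure 1: The lens $X$ of Lemma 4.5, opened out so that a common prefix of $M$ and $N$ appears on both sides. Both paths run downwards, and the arrow is the chord $M'[u,y]$. The chord starts on $M$ in (a) and on $N$ in (b). The source $s$ lies outside $X$.
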